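# Best Equation-Independent Approximation of Stochastic Differential Equations using the Karhunen–Loève Basis and Iterated Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We replace the $d$-dimensional Brownian motion in a Stratonovich equation on $[0,1]$ by a combination of the first $m$ Karhunen–Loève functions. The coefficients may depend on the Brownian path in any way, but not on the equation. We measure the error at time 1, in the worst case over linear equations with multiplicative noise whose coefficient matrices have any size and norm at most one. The smallest possible error is
$$\exp\Big(-(1+o(1))\frac{(\log m)^2}{4\log\rho}\Big),\qquad \rho=\frac{d+\sqrt{d^2+4}}2,$$
both almost surely and in root mean square. No other deterministic basis improves the constant in the exponent. Almost surely, the same coefficients give this upper bound for every nonlinear equation whose vector fields are bounded and holomorphic in a strip. They give convergence faster than every power of $m$ when the vector fields and all their derivatives are bounded. The coefficients come from a fixed point theorem, and we do not give an efficient algorithm for them.

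## 1 Introduction

Stochastic differential equations (SDEs) are standard models in finance, biology and molecular simulation. When such a model is calibrated, or its sensitivity is studied, one realization of the noise is often fed to many different equations. It is then convenient to store the realization as a short list of numbers which describes a smooth path.

Koskela and Relton [11] use the paths
$$\omega_t=\sqrt2\sum_{k=1}^m\xi_k\frac{\sin(\lambda_kt)}{\lambda_k},\qquad \lambda_k=(k-\tfrac12)\pi,\quad \xi_k\in\mathbb R^d,\tag{1.1}$$
where the $\xi_k$ are the Karhunen–Loève coefficients of the Brownian motion $W$. For linear equations with additive noise and negative semidefinite drift they prove a mean square error of $O(1/m)$. The same substitution can be made in any Stratonovich equation
$$dX_t=V_0(X_t)\,dt+\sum_{i=1}^dV_i(X_t)\circ dW^i_t.\tag{1.2}$$
It turns the SDE into an ordinary differential equation (see also [5]), whose solution we denote by $X^\omega$.

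Our aim is to find how accurate (1.1) can be when its coefficients are chosen in the best way. They must not depend on the equation, since otherwise one could simply steer the solution to a known end point. We therefore consider all matrix equations
$$dU_t=A_0U_t\,dt+\sum_{i=1}^dA_iU_t\circ dW^i_t,\qquad U_0=I,\tag{1.3}$$
at once, and set
$$\mathcal E(\omega)=\sup\|U_1-U^\omega_1\|_2 .$$
The supremum is over real matrices of any size with $\|A_i\|_2\le1$. Throughout, we write
$$\rho=\frac{d+\sqrt{d^2+4}}2,\qquad N=\log_\rho m .$$
We prove that, for almost every Brownian path,
$$\inf_{\xi_1,\dots,\xi_m}\mathcal E(\omega)=\rho^{-N^2/4+O(N^{39/20})}.\tag{1.4}$$
The best rate is thus faster than every power of $m$, but slower than $\exp(-m^a)$ for every $a>0$. For scalar noise $\rho$ is the golden ratio.

Earlier results give algebraic rates. For $d\ge2$, methods based on $m$ values or fixed linear functionals of $W$ cannot in general exceed strong order $1/2$ [3], [4]; constants for particular expansions are computed in [7]. Paths fitted to a few iterated integrals reach order $3/2$ for commuting noise [6] and order 3 for underdamped Langevin dynamics [14].

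Closest to our upper bound are the log-ODE method [2] and the geodesic approximations of rough path theory [8]. These reach any fixed order by reproducing all iterated integrals up to a fixed level on each step. They either change the vector fields or treat time as a free control, and their constants depend on the level. Here time runs uniformly, the basis is prescribed, and the level grows with $m$. We know of no earlier lower bound that allows arbitrary coefficients.

Both halves of (1.4) follow from one estimate. With high probability, the iterated integrals of $W$ up to weight $n$ can be moved by a distance $\rho^{-(1+o(1))n^2/4}$, in any admissible direction, through a very small shift of the path. This lets us correct errors below that size, which gives the upper bound. It also keeps the iterated integrals away from any algebraic hypersurface of moderate degree, which gives the lower bound.

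Section 2 collects deterministic identities. Section 3 proves the estimate just described. In Section 4 we construct the approximation, prove the lower bound and treat nonlinear equations. Section 5 concludes, and the appendix contains the remaining proofs. The constants $c,C>0$ depend only on $d$ unless stated otherwise.

## 2 Deterministic differential equations

### 2.1 Iterated integrals and matrix equations

For a word $w$ in the letters $0,1,\dots,d$, let $\#w$ be its length. Its *weight* $|w|$ counts the letter $0$ twice and the other letters once. Since $\rho^2=d\rho+1$, there are at most $C\rho^b$ words of weight at most $b$.

The series $a=\sum_wa^we_w$, with product $e_we_{w'}=e_{ww'}$ and norm $\|a\|=\sum_w|a^w|$, form a Banach algebra. The projection $P_b$ deletes the words of weight greater than $b$. On its range we also use the Euclidean norm $|a|$. The dilations $\delta_\lambda e_w=\lambda^{|w|}e_w$ are multiplicative.

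For an absolutely continuous path $\gamma$ in $\mathbb R^d$, put $\gamma^0_t=t$. Its *signature* is the series of iterated integrals defined by
$$dS_{s,t}(\gamma)=S_{s,t}(\gamma)\sum_{i=0}^de_i\,d\gamma^i_t,\qquad S_{s,s}=1 .$$
For $\gamma=W$ we use Stratonovich integrals, and all formulas of this section remain valid. We write $S_I$ for the signature over an interval $I$, and $S_t=S_{0,t}$. Recall that $S_{s,t}S_{t,u}=S_{s,u}$, that $\log S$ is a Lie series, and that $\|S^{-1}-1\|=\|S-1\|$ [8], [13].

The solution of (1.3) is $U_1=\sum S_1^{i_1\dots i_k}A_{i_k}\cdots A_{i_1}$.

**Example 1.** The equation $dX=AX\,dt+B\,dW$ of [11] takes the form (1.3) once a constant coordinate is appended to $X$.

**Example 2.** For $w=i_1\dots i_k$ let $A_i=\sum_{l:\,i_l=i}E_{l,l-1}$, where the $E_{l,l'}$ are the matrix units with indices $0,\dots,k$. Then $\|A_i\|_2\le1$, and the $(k,0)$ entry of $U_1$ is $S_1^w$.

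The series for $U_1$ and Example 2 give
$$\sup_w|S_1^w(W)-S_1^w(\omega)|\le\mathcal E(\omega)\le\|S_1(W)-S_1(\omega)\|.\tag{2.1}$$

For $w=i_1\dots i_k$ put $[e_w]=[e_{i_1},[e_{i_2},\dots,[e_{i_{k-1}},e_{i_k}]\dots]]$, and extend $a\mapsto[a]$ linearly. Then $\|P_L[a]\|\le2^L\|a\|$, and every signature $S$ satisfies
$$S[e_w]S^{-1}=[Se_w].\tag{2.2}$$

Call a word *admissible* if its last letter is not $0$. Let $\mathfrak h_n$ be the space of Lie polynomials of weight at most $n$ with no $e_0$ term. We need two classical facts [13].

* Witt's formula gives $\dim\mathfrak h_n\ge c\rho^n/n$.
* Dynkin's formula gives $z=\sum_wz^w[e_w]/\#w$ for every Lie polynomial $z$. By exchanging the last two letters where necessary, each $z\in\mathfrak h_n$ can be written as $[a]$. Here $a$ is a combination of admissible words of weight at most $n$, and $\|a\|\le\|z\|$.

### 2.2 Perturbation of the driving path

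For $v\in L^2([0,1];\mathbb R^d)$ let $\gamma^v_t=\gamma_t+\int_0^tv$. Variation of constants gives
$$S_{s,t}(\gamma^v)=Y_tS_{s,t}(\gamma),\qquad \dot Y_t=Y_t\sum_{i=1}^dv_i(t)\,S_{s,t}(\gamma)e_iS_{s,t}(\gamma)^{-1},\quad Y_s=1.\tag{2.3}$$
For $\gamma=W$, this formula defines the shifted signature for all $v$ simultaneously. Each coefficient is a continuous polynomial in $v$. The derivative of $S_I(\gamma)$ in the direction $u$ is $(\mathcal D_I(\gamma)u)\,S_I(\gamma)$, where for $I=[s,s']$
$$\mathcal D_I(\gamma)u=\sum_{i=1}^d\int_Iu_i(t)\,[S_{s,t}(\gamma)e_i]\,dt .$$

**Lemma 1.** *Let $I$ be the union of consecutive intervals $I_l$, and let $S_{I_l}(\omega)=(1+\eta_l)S_{I_l}(\gamma)$. Suppose that the signature of $\gamma$ over every initial segment of $I$ has norm at most $B$, and that $B^2\sum_l\|\eta_l\|\le1$. Then*
$$\|S_I(\omega)S_I(\gamma)^{-1}-1\|\le2B^2\sum_l\|\eta_l\|.$$
*The same holds for each norm $\|\delta_\lambda\cdot\|$.*

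*Proof.* Let $g_l$ be the signature of $\gamma$ over the part of $I$ before $I_l$. Then $S_I(\omega)S_I(\gamma)^{-1}=\prod_l(1+g_l\eta_lg_l^{-1})$. Now use $e^x-1\le2x$ for $0\le x\le1$. ∎

## 3 Correction of the Brownian iterated integrals

In this section $S=S(W)$ unless another path is shown. To a large integer $n$ we attach the parameters
$$L=\lfloor n^{3/2}\rfloor,\quad x=n+n^{9/10},\quad \Lambda=\rho^{x^2/4},\quad r_n=\rho^{-n^{8/5}},\quad \varepsilon_n=\rho^{-n^2/4-n^{39/20}}.$$

### 3.1 Bounds for the iterated integrals

The proofs of the first three lemmas are in the appendix.

**Lemma 2.** *For $a\ge0$ we have $\mathbb P(\sup_{t\le1}\|S_t\|>e^a)\le Ce^{-ca^2}$. For large $R$, with probability at least $1-e^{-cR}$,*
$$\|S_{s,t}(W^v)-1\|\le\tfrac14\quad\text{for all }[s,t]\subset[0,1/R]\text{ and all }\|v\|_2\le1.\tag{3.1}$$

**Lemma 3.** *Let $\vartheta$ be uniform on $[0,1]$ and independent of $W$. Let $a_w$, $|w|\le L$, be fixed vectors in a Euclidean space, and let $\beta$ be a word with $1\le|\beta|\le2n^{3/4}$. For large $n$, with probability at least $1-1/n$,*
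$$|a_\beta|\le n^{CL}\Big|\sum_wS^w_\vartheta a_w\Big|.$$

The next lemma is a Wiener space form of Kane's strong anticoncentration inequality [9], applied to all derivatives as in Kelley and Meka [10].

**Lemma 4.** *Let $F(W)$ be a real random variable in the sum of the Wiener chaoses of order at most $D$. With probability at least $1-CD^3r$,*
$$|F(W^v)-F(W)|\le\tfrac12|F(W)|\quad\text{for all }\|v\|_2\le r .$$
*Here $F(W^v)$ is the version that is continuous in $v$.*

The constant $1/4$ in (1.4) first appears in the following low-rank approximation.

**Lemma 5.** *For $b\ge1$ there is a random linear space $\mathcal V$ of dimension at most $Cb\rho^b$ such that*
$$\big(\mathbb E\operatorname{dist}(S_t,\mathcal V)^2\big)^{1/2}\le\rho^{-b^2/4+Cb},\qquad 0\le t<1.$$

*Proof.* Let $b_j=b-j\log_\rho2$, let $J$ be the last index with $b_J\ge0$, and put $Q_j=1-P_{b_j}$. Let $t_j$ be the left end of the dyadic interval of length $2^{-j}$ containing $t$, and let $g_j=S_{t_{j-1},t_j}$. Repeated use of
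$$S_{t_j,t}=P_{b_j}S_{t_j,t}+Q_j(g_{j+1}S_{t_{j+1},t})$$
gives
$$S_t=\sum_{j=0}^JQ_0g_1\cdots Q_{j-1}g_jP_{b_j}S_{t_j,t}\;+\;Q_0g_1\cdots Q_{J-1}g_JQ_JS_{t_J,t}.$$
Each projection acts on everything to its right.

As $t$ varies, the $j$th term of the sum stays in a space of dimension at most $2^jC\rho^{b_j}=C\rho^b$. Let $\mathcal V$ be the sum of these spaces.

For the last term, note that $\|\delta_{2^{(j-1)/2}}Q_ja\|\le2^{-b_j/2}\|\delta_{2^{j/2}}a\|$. Its norm is therefore at most
$$2^{-(b_1+\dots+b_J)/2}\,\|\delta_{2^{J/2}}S_{t_J,t}\|\prod_{j=1}^J\|\delta_{2^{(j-1)/2}}g_j\|.$$
The first factor is $\rho^{-b^2/4+O(b)}$. The other $J+1=O(b)$ factors are independent. They have bounded second moments by Brownian scaling and Lemma 2. ∎

### 3.2 Producing a single bracket

We next show that a control can approximately produce any one bracket. The proof uses the determinant argument from adaptive least squares [12], often called the elliptical potential lemma.

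**Lemma 6.** *Let $n$ be large and let $w$ be admissible with $|w|\le n$. There is a deterministic $t_w\in[0,1]$ such that the following holds with probability at least $1/2$. For every $v$ with $\|v\|_2\le r_n$ there is a $u$ with*
$$\|u\|_2\le\Lambda,\qquad \big|P_L\big(\mathcal D_{[0,1]}(W^v)u-[S_{t_w}(W^v)e_w]\big)\big|\le\rho^{-n^{9/5}/5}.$$

*Proof.* For admissible words $\alpha$ define the adapted processes
$$y_\alpha(t)=P_L[S_te_\alpha],\qquad \mathcal C_t=\Lambda^{-2}I+\int_0^t\sum_{i=1}^dy_iy_i^T,\qquad q_\alpha(t)=y_\alpha(t)^T\mathcal C_t^{-1}y_\alpha(t).$$
Choose suffixes $\alpha_1,\dots,\alpha_K=w$ of $w$, where $\alpha_1$ is the last letter and $\alpha_{k+1}=\beta_k\alpha_k$. We can arrange that $1\le|\beta_k|\le2n^{3/4}$ and $K\le2n^{1/4}$.

Let $\theta,\vartheta$ be uniform on $[0,1]$, independent of each other and of $W$. We show by induction that, for a sufficiently large constant $C_1$,
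$$p_k:=\mathbb P\big(q_{\alpha_k}(\theta)>a_k^2\big)\le\frac{Ck}n,\qquad a_k=\Lambda\rho^{-(x-|\alpha_k|)^2/4}n^{C_1kL}.\tag{3.2}$$

*The first letter.* We have $\int_0^1\sum_iq_i\,dt=\log\det(\Lambda^2\mathcal C_1)$. The matrix has size at most $C\rho^L$, so the expectation is at most $C\rho^Ln^2$. Markov's inequality gives (3.2) for $k=1$.

*An auxiliary matrix.* Assume (3.2) for $k$. Write $\alpha=\alpha_k$, $\beta=\beta_k$, $b=x-|\alpha|$ and $\eta=a_k/\Lambda$. Let $\chi(t)$ be the indicator of $q_\alpha(t)\le a_k^2$, and put
$$G_t=\eta^2I+\int_0^t\chi\,y_\alpha y_\alpha^T .$$
Since $y_\alpha y_\alpha^T\preceq q_\alpha\mathcal C$ and $\mathcal C$ is increasing,
$$G_t\preceq2a_k^2\,\mathcal C_t\qquad(t\le1).\tag{3.3}$$

Let $\mathcal V'$ be the image of the space of Lemma 5 under $a\mapsto P_L[ae_\alpha]$. Then $\mathbb E\operatorname{dist}(y_\alpha(t),\mathcal V')^2\le\eta^2$. Fischer's determinant inequality, for the splitting $\mathcal V'\oplus\mathcal V'^\perp$, gives
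$$\log\det(\eta^{-2}G_1)\le Cb\rho^b\log\Big(1+\eta^{-2}\int_0^1|y_\alpha|^2\Big)+\eta^{-2}\int_0^1\operatorname{dist}(y_\alpha,\mathcal V')^2 .$$
By Jensen's inequality the expectation is at most $Cn^3\rho^b$.

*A short step forward.* Put $h=n^{-5}\rho^{-b}$. Since $\det G_t$ is increasing,
$$\int_0^{1-h}\log\frac{\det G_{t+h}}{\det G_t}\,dt\le h\log\det(\eta^{-2}G_1).$$
Hence, with probability $1-O(n^{-2})$, we have $\theta\le1-h$ and $\det G_{\theta+h}\le2\det G_\theta$. For $B\succeq0$ we have $\det(I+B)\ge1+\operatorname{tr}B$, so on this event
$$\int_\theta^{\theta+h}\chi(t)\,|G_\theta^{-1/2}y_\alpha(t)|^2\,dt\le1 .$$
The time $\theta'=\theta+h\vartheta$ has density at most one. Thus $\mathbb P(\theta'\le1,\ \chi(\theta')=0)\le p_k$, and Markov's inequality in $\vartheta$ gives
$$\mathbb P\big(|G_\theta^{-1/2}y_\alpha(\theta')|^2>n/h\big)\le p_k+C/n.\tag{3.4}$$

*Extracting the longer word.* Since $S_{\theta'}=S_\theta S_{\theta,\theta'}$,
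$$y_\alpha(\theta')=\sum_{|w'|\le L}S^{w'}_{\theta,\theta'}\,y_{w'\alpha}(\theta).$$
Condition on $\theta$ and on $W$ up to time $\theta$. Then $G_\theta$ and the $y_{w'\alpha}(\theta)$ are fixed, and $S_{\theta,\theta'}$ has the law of $\delta_{\sqrt h}S_\vartheta$. By Lemma 3, outside an event of probability $1/n$,
$$h^{|\beta|/2}\,|G_\theta^{-1/2}y_{\beta\alpha}(\theta)|\le n^{CL}\,|G_\theta^{-1/2}y_\alpha(\theta')|.$$
Together with (3.3) and (3.4), this gives
$$q_{\beta\alpha}(\theta)^{1/2}\le a_k\,\rho^{b|\beta|/2}\,n^{CL}$$
outside an event of probability $p_k+C/n$. The constant $C$ does not depend on $C_1$. Since
$$\frac{b|\beta|}2=\frac{b^2-(b-|\beta|)^2}4+O(L),$$
the induction is complete.

*Conclusion.* We have $a_K\le\Lambda\rho^{-n^{9/5}/4+O(n^{7/4}\log n)}$. By Fubini's theorem and $\mathcal C_1\succeq\mathcal C_t$, there is a $t_w$ for which $y=y_w(t_w)$ satisfies
$$q:=y^T\mathcal C_1^{-1}y\le a_K^2$$
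with probability at least $3/4$.

By Cramer's rule, $q$ is a quotient of two variables in the chaoses of order at most $\rho^{CL}$. Apply Lemma 4 to both, noting that $\rho^{CL}r_n\to0$. With probability at least $1/2$ we get $q(W^v)\le3a_K^2$ for all $\|v\|_2\le r_n$.

Now evaluate everything at $W^v$, and let $T=P_L\mathcal D_{[0,1]}$. Then $\mathcal C_1=\Lambda^{-2}I+TT^*$, and $u=T^*\mathcal C_1^{-1}y$ satisfies
$$\|u\|_2^2+\Lambda^2|y-Tu|^2=q .$$
Both claims follow. ∎

### 3.3 Moving all iterated integrals

We can now state the main estimate. Its proof, which combines the brackets of Lemma 6, is in the appendix.

**Theorem 7.** *Let $n$ be large, let $R$ be an integer with $n^2\le R\le n^{20}$, and let $I=[0,1/R]$. With probability at least $1-e^{-cR}$, the bound (3.1) holds and there is a continuous map*
$$\Gamma:\{(v,z)\in L^2(I)\times\mathfrak h_n:\ \|v\|_2\le r_n/2,\ \|z\|\le2\varepsilon_n\}\to L^2(I)$$
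*with the following properties. Its range is relatively compact, $\|\Gamma(v,z)\|_2\le r_n^2$, and $G=S_I(W^{v+\Gamma(v,z)})\,S_I(W^v)^{-1}$ satisfies*
$$P_nG=P_ne^z,\qquad \|P_L(G-1)\|\le\rho^{CL}\|z\|.\tag{3.5}$$

The second part of (3.5) is essential. The shift may be far larger than $z$, yet it disturbs the weights between $n$ and $L$ by at most $\rho^{o(n^2)}\|z\|$.

## 4 The approximation and its analysis

### 4.1 Bound for the error

**Theorem 8.** *There are coefficients $\xi_1,\dots,\xi_m$, measurable functions of $W$ which depend only on $m$ and $d$, such that the path $\omega_m$ in (1.1) satisfies*
$$\mathcal E(\omega_m)\le\rho^{-N^2/4+CN^{39/20}}$$
*almost surely for all large $m$. For each $p<\infty$ and all large $m$, the same bound holds for $(\mathbb E\,\mathcal E(\omega_m)^p)^{1/p}$.*

*Proof.* We apply a crude smoothing to a shifted Brownian path. The shift is chosen to cancel the smoothing error on a sequence of coarser and coarser grids, to higher and higher weight.

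*The grids.* Let $R=\lceil N^4\rceil$. Let $M$ be the least power of two above $\rho^{N^{3/4}}$, let $h_0$ be the least power of two above $M^2/m$, and put $h_1=Mh_0$. Define
$$n_1=\lceil N^{1/4}\rceil,\qquad n_{j+1}=n_j+\lceil n_j^{3/4}\rceil,\qquad h_{j+1}=\rho^{s_j}h_j .$$
Here $\rho^{s_j}$ is the least power of two with $s_j\ge(n_{j+1}-n_j)(1+5n_j^{-1/20})$. Let $J$ be the last index with $h_J\le\rho^{-N^{3/4}}$. Summing the $s_j$ gives
$$N-CN^{19/20}\le n_J\le N,\qquad J=O(N^{1/4}).\tag{4.1}$$

A *$j$-cell* is a dyadic interval of length $h_j$. Brownian scaling maps it to $[0,1/R]$ and preserves the $L^2$ norm of shifts. Under this scaling the norm $\|\cdot\|$ corresponds to
$$\|a\|_{(j)}=\|\delta_{(Rh_j)^{-1/2}}a\|.$$

Let $\Omega_m$ be the event that the following hold:

* the bound (3.1), after scaling, on every $j$-cell with $0\le j\le J$;
* the conclusion of Theorem 7 with $n=n_j$, after scaling, on every $j$-cell with $1\le j<J$;
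* the bound $\sup_{t\le1}\|S_t(W)\|\le\rho^{N^{3/2}}$.

There are at most $2m$ cells, so $\mathbb P(\Omega_m)\ge1-e^{-cN^3}$. We fix a path in $\Omega_m$.

*The unknowns.* Let $\mathcal K$ be the closed convex set of tuples $(u_1,\dots,u_{J-1})$ with $\|u_j\|_{L^2(I)}\le r_{n_j}^2$ on every $j$-cell $I$. Put $v_j=u_j+\dots+u_{J-1}$ and $v_J=0$. On a $j$-cell, $v_j$ and $v_{j+1}$ have norm at most $r_{n_j}/4$.

*The smoothing.* On each $0$-cell, let $\Delta$ be the increment of $W^{v_1}$ and let $(\mathcal A_{ii'})$ be its antisymmetric matrix of Lévy areas. By (3.1), $|\Delta|^2$ and $|\mathcal A_{ii'}|$ are at most $Rh_0$.

Let $\tilde\omega$ first traverse a straight segment with increment $\Delta$. For each ordered pair $i\ne i'$, let it then traverse a closed loop in the $(i,i')$ plane with area $\max(\mathcal A_{ii'},0)$. We use fixed smooth profiles which are constant near their ends, and we scale each loop by the square root of its area.

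The signatures of $\tilde\omega$ and $W^{v_1}$ over each $0$-cell then agree up to weight two. Moreover,
$$\|\tilde\omega'\|_\infty+h_0\|\tilde\omega''\|_\infty\le C(R/h_0)^{1/2}.$$

Define $\omega$ by (1.1) with $\xi_k=\sqrt2\int_0^1\tilde\omega'(t)\cos(\lambda_kt)\,dt$. These coefficients depend continuously on $(u_j)$. Extend $\tilde\omega'$ evenly about $0$ and oddly about $1$. Then $\omega'$ is a Fourier partial sum of this smooth periodic function. Jackson's theorem and the bound $C\log m$ for the Lebesgue constant give
$$\|\omega'-\tilde\omega'\|_\infty\le C\,\frac{\log m}{mh_0}\,(R/h_0)^{1/2}.$$

After scaling, $\omega$ and $\tilde\omega$ therefore have bounded length on a $0$-cell $I$, and $\|S_I(\omega)-S_I(\tilde\omega)\|_{(0)}\le M^{-3/2}$. Passing from $\|\cdot\|_{(0)}$ to $\|\cdot\|_{(1)}$ multiplies terms of weight at least three by at most $M^{-3/2}$. Hence
$$\|S_I(\omega)-S_I(W^{v_1})\|_{(1)}\le CM^{-3/2}.\tag{4.2}$$

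*The fixed point.* For a $j$-cell $I$ with $1\le j<J$, take the element
$$-P_{n_j}\log\big(S_I(\omega)S_I(W^{v_j})^{-1}\big)\in\mathfrak h_{n_j}.$$
Let $z_I$ be its radial retraction onto the ball $\|z\|_{(j)}\le2\varepsilon_{n_j}$. Replace $u_j|_I$ by $\Gamma_I(v_{j+1},z_I)$, where $\Gamma_I$ is the rescaled map of Theorem 7.

This defines a continuous map of $\mathcal K$ into a compact subset of $\mathcal K$. By Schauder's theorem it has a fixed point, which we use from now on.

*The error on each grid.* We claim that for $1\le j\le J$
$$\|S_{I'}(\omega)S_{I'}(W^{v_j})^{-1}-1\|_{(j)}\le\varepsilon_{n_j},\tag{4.3}$$
whenever $I'$ is a union of consecutive $(j-1)$-cells inside one $j$-cell. For $j=1$, Lemma 1 and (4.2) bound the left side by $CM^{-1/2}\le\varepsilon_{n_1}$.

Assume (4.3) for some $j<J$, and write $n=n_j$, $s=s_j$ and $L=\lfloor n^{3/2}\rfloor$. On a $j$-cell $I$ the retraction is then inactive. Put
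$$H=S_I(\omega)S_I(W^{v_{j+1}})^{-1}=\big(S_I(\omega)S_I(W^{v_j})^{-1}\big)\,G ,$$
where $G$ is as in Theorem 7. By (3.5) and (3.1),
$$P_nH=1,\qquad \|P_L(H-1)\|_{(j)}\le\rho^{CL}\varepsilon_n,\qquad \|H\|_{(j)}\le3 .$$
Consequently
$$\|H-1\|_{(j+1)}\le\rho^{-sn/2+CL}\varepsilon_n+3\rho^{-sL/2}.$$
The last term is negligible because $sL\ge cn^{9/4}$. A $(j+1)$-cell contains $\rho^s$ of the $j$-cells, so Lemma 1 bounds the next error by $\rho^{-sn/2+CL}\varepsilon_n$.

With $\ell=n_{j+1}-n$ we have
$$\log_\rho\frac{\varepsilon_n}{\varepsilon_{n+\ell}}=\ell\Big(\frac n2+\frac{39}{20}n^{19/20}\Big)+O(n^{3/2}),\qquad \frac{sn}2\ge\ell\Big(\frac n2+\frac52n^{19/20}\Big).$$
The difference is at least $cn^{17/10}$, which exceeds $CL$. This proves (4.3) for $j+1$.

*Conclusion.* Since $v_J=0$ and $Rh_J\le1$, one more use of Lemma 1 gives
$$\|S_1(\omega)-S_1(W)\|\le2h_J^{-1}\rho^{3N^{3/2}}\varepsilon_{n_J}.\tag{4.4}$$
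By (2.1) and (4.1), this is the required bound.

For later use we record that, on every $j$-cell $I$ with $j\ge1$,
$$\|\omega'\|_\infty\le m,\qquad \sup_{[s,t]\subset I}\|S_{s,t}(\omega)\|_{(j)}\le m,\qquad \|S_I(\omega)-S_I(W)\|\le\begin{cases}Cr_{n_j},&j<J,\\2\varepsilon_{n_J},&j=J.\end{cases}\tag{4.5}$$
For the second bound, split $[s,t]$ into at most two parts of $0$-cells and at most $2J$ intervals of the kind in (4.3). Each piece has a signature of bounded norm, and $C^J\le m$. The third bound follows from (4.3) and (2.3).

To obtain a measurable choice, enumerate the rational coefficient vectors. Take the first one that satisfies (4.4) and (4.5) with doubled right-hand sides, and take zero if there is none. By continuity, such a vector exists on $\Omega_m$. The Borel–Cantelli lemma gives the almost sure bound. Hölder's inequality and Lemma 2 give the bound in $L^p$. ∎

### 4.2 Optimality of the rate

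**Theorem 9.** *For each $m$, let $\mathcal P_m$ be a deterministic linear space of absolutely continuous paths, of dimension at most $dm$. Alternatively, let $\mathcal P_m$ be the set of continuous piecewise linear paths with $m$ pieces and free break points. Almost surely, for all large $m$,*
$$\inf_{\omega\in\mathcal P_m}\mathcal E(\omega)\ge\rho^{-N^2/4-CN^{39/20}}.$$
*Matrices of size $N+O(\log N)$ suffice for this bound.*

*Proof.* Let $k=(d+1)m$. Choose $n=N+O(\log N)$ with $\dim\mathfrak h_n\ge2k$, and put
$$\Psi(\gamma)=P_n\log S_1(\gamma)-e_0\in\mathfrak h_n .$$
On $\mathcal P_m$, the map $\Psi$ is a polynomial of degree at most $n$ in at most $k$ parameters.

Fix $2k$ independent linear coordinates on $\mathfrak h_n$ and let $D_0=2kn+1$. The polynomials of degree less than $D_0$ in each of these coordinates form a space of dimension $D_0^{2k}$. Their compositions with $\Psi$ lie in a space of dimension at most $(2knD_0)^k<D_0^{2k}$. Hence a nonzero polynomial $Q$ of degree at most $m^C$ vanishes on $\Psi(\mathcal P_m)$.

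Let $F=Q\circ\Psi$, and apply Theorem 7 with $R=\lceil N^4\rceil$. A shift supported in $[0,1/R]$ multiplies $S_1(W)$ on the left by $G$, so
$$P_nS_1(W^{\Gamma(0,z)})=P_n\big(e^zS_1(W)\big).\tag{4.6}$$
The points $\Psi(W^{\Gamma(0,z)})$ therefore cover an open subset of $\mathfrak h_n$. It follows that $F(W)$ is not the zero random variable. Since it lies in a finite sum of chaoses, it is almost surely nonzero.

By Lemma 4, outside an event of probability $m^Cr_n$,
$$F(W^v)\ne0\quad\text{for all }\|v\|_2\le r_n.\tag{4.7}$$
By Lemma 2, $\|S_1(W)\|\le\rho^n$ outside an event of probability $Ce^{-cn^2}$. All the exceptional probabilities are summable in $m$.

Outside the exceptional events, suppose that some $\omega\in\mathcal P_m$ satisfies
$$|S_1^w(\omega)-S_1^w(W)|\le\rho^{-3n}\varepsilon_n\quad\text{for all }|w|\le n .$$
Then $z=P_n\log(S_1(\omega)S_1(W)^{-1})$ has norm at most $2\varepsilon_n$. By (4.6), $F(W^{\Gamma(0,z)})=F(\omega)=0$, which contradicts (4.7). Example 2 completes the proof. ∎

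Theorems 8 and 9 prove (1.4). The lower bound holds with probability tending to one, so it also holds in every $L^p$.

### 4.3 Nonlinear equations

The paths of Theorem 8 also serve for nonlinear equations. The proof is in the appendix.

**Theorem 10.** *Suppose that $V_0,\dots,V_d$ and all their derivatives are bounded. Almost surely, for every $p$,*
$$\sup_{X_0}|X_1-X_1^{\omega_m}|=O(m^{-p}).$$
*If the $V_i$ extend to bounded holomorphic maps on a strip $\{|\operatorname{Im}z|<a\}$, then almost surely, for all large $m$,*
$$\sup_{X_0}|X_1-X_1^{\omega_m}|\le\rho^{-N^2/4+CN^{39/20}}.$$
*The implied constant in the first bound, and the threshold for $m$ in the second, may depend on the path and on the equation.*

### 4.4 Exact reproduction of iterated integrals

The iterated integrals up to weight $n$ have about $\rho^n/n$ degrees of freedom. Essentially this many terms of (1.1) reproduce them exactly.

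**Corollary 11.** *Almost surely, for all large $m$, some path (1.1) satisfies $P_nS_1(\omega)=P_nS_1(W)$ with $n=\lfloor N-CN^{19/20}\rfloor$. No such path does so with $n\ge N+C\log N$.*

*Proof.* The second claim was shown in the proof of Theorem 9.

For the first, add to $\Omega_m$ the conclusion of Theorem 7 on $[0,1/R]$ for this $n$. Introduce one more unknown $u_J$, supported in $[0,1/R]$ with $\|u_J\|_2\le r_n^2$, and add it to every $v_j$. Since $r_n^2\le r_{n_j}/4$, all the maps $\Gamma_I$ remain defined.

Update $u_J$ to $\Gamma(0,z)$, where $z$ is the retraction of $-P_n\log(S_1(\omega)S_1(W^{u_J})^{-1})$ onto $\|z\|\le2\varepsilon_n$. At a fixed point, (4.3) holds as before. By (3.1), $\|S_t(W^{u_J})\|\le2\|S_t(W)\|$. Lemma 1 and (4.1) then show that the last retraction is inactive when $C$ is large enough. The claim follows from (4.6). ∎

## 5 Conclusions

We have determined the best accuracy at the final time that an $m$-term driving path can achieve simultaneously for all equations (1.3), including the leading constant in the exponent. The Karhunen–Loève functions attain it. The slow convergence of the usual truncation is therefore caused by its coefficients and not by the basis.

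The results have three limitations. They are asymptotic existence statements, and we report no computations. The lower bound uses equations whose dimension grows logarithmically with $m$, so faster rates are not excluded in a fixed dimension. The bounds are also not uniform in the stiffness of the drift. Computing or sampling the coefficients efficiently remains open.

## Appendix A. Proofs

**Proof of Lemma 2.** In Itô form, $S^w_t$ is the sum of at most two terms. One is a stochastic integral of a coefficient of weight $|w|-1$. The other is a time integral of a coefficient of weight $|w|-2$. The Burkholder–Davis–Gundy inequality holds with constant $C\sqrt p$ for $p\ge2$, so induction on the weight gives
$$\Big\|\sup_{t\le\tau}|S^w_t|\Big\|_{L^p}\le\frac{(Cp\tau)^{|w|/2}}{\sqrt{|w|!}}.$$
Summing over words gives $\|\sup_{t\le1}\|S_t\|\|_{L^p}\le e^{Cp}$. Markov's inequality, with $p$ proportional to $a$, proves the first claim.

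For $\tau=1/R$ and $p=cR$, the same argument gives $\sup_{t\le1/R}\|S_t-1\|\le1/20$ outside an event of probability $e^{-cR}$. Then $\|S_{s,t}-1\|\le1/8$. Since $\int_0^{1/R}|v|\le R^{-1/2}$, formula (2.3) gives (3.1). ∎

**Proof of Lemma 3.** By pairing with a unit vector parallel to $a_\beta$, we may assume that the $a_w$ are real. We use three known inequalities.

1. The coefficients of a polynomial of degree $D$, with values in a normed space, are at most $C^D$ times its maximum on $[0,1]$.
2. (Remez.) A nonzero real polynomial $p$ of degree at most $D$ satisfies $|p|\le\epsilon\max_{[0,1]}|p|$ on a subset of $[0,1]$ of measure at most $4\epsilon^{1/D}$.
3. (Carbery–Wright [1].) A nonzero $F$ in the chaoses of order at most $D$ satisfies $\mathbb P(|F|\le\epsilon\|F\|_{L^2})\le CD\epsilon^{1/D}$.

Put $s=|\beta|$ and $F_k=\sum_{|w|=k}a_wS_1^w$. The sum in the lemma has the law of $\sum_k\vartheta^{k/2}F_k$, which is a polynomial in $\sqrt\vartheta$. By the three inequalities, its modulus is at least $n^{-CL}\|F_s\|_{L^2}$ with probability at least $1-1/n$. Since $s^2\le CL$, it remains to show that
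$$|a_\beta|\le C^{s^2}\|F_s\|_{L^2}.\tag{A.1}$$

Let $f$ be a linear functional supported on the words of weight $k\ge1$. Put $\nu(f)=\|f(S_1)\|_{L^2}$ and $f_i(a)=f(ae_i)$. Let $S'$ be an independent copy of $S_1$.

The function $\lambda\mapsto f(S_1\delta_\lambda S')$ is an $L^2$-valued polynomial of degree at most $k$. By Brownian scaling its norm is $(1+\lambda^2)^{k/2}\nu(f)$. Its coefficients therefore have norm at most $C^k\nu(f)$.

The coefficient of $\lambda$ is $\sum_{i\ge1}f_i(S_1)S'^i$, so $\nu(f_i)\le C^k\nu(f)$ for $i\ge1$. The coefficient of $\lambda^2$ is
$$f_0(S_1)+\sum_{i,j\ge1}f(S_1e_ie_j)S'^{ij}.$$
Applying the previous bound twice controls the sum, so $\nu(f_0)\le C^k\nu(f)$ as well. Removing the letters of $\beta$ one at a time proves (A.1). ∎

**Proof of Lemma 4.** Let $p$ be a nonzero scalar trigonometric polynomial of degree at most $D$. Factoring it gives
$$|p'(\phi)/p(\phi)|\le D+\sum_k|e^{i\phi}-z_k|^{-1},$$
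with at most $2D$ roots $z_k$. Hence $|p'|>A|p|$ on a subset of $[0,2\pi]$ of measure at most $CD^2/A$.

The same bound holds when $p$ takes values in a Hilbert space. To see this, pair $p$ with a standard Gaussian vector $g$ in the span of its coefficients. For each $\phi$, with probability at least $1/2$ we have both $|\langle p',g\rangle|\ge|p'|/2$ and $|\langle p,g\rangle|\le2|p|$. The scalar bound and Fubini's theorem then apply.

Let $\nabla$ be the Malliavin derivative, let $W'$ be an independent copy of $W$, and take
$$p(\phi)=(\nabla^kF)(W\cos\phi+W'\sin\phi).$$
The law of $(p(\phi),p'(\phi))$ does not depend on $\phi$. Given $W$, the vector $p'(0)$ is centred Gaussian with second moment $|\nabla^{k+1}F|^2$, in the Hilbert–Schmidt norm. By the Paley–Zygmund inequality, $|p'(0)|\ge|\nabla^{k+1}F|/2$ with conditional probability at least $c$. Therefore
$$\mathbb P\big(|\nabla^{k+1}F|>A|\nabla^kF|\big)\le CD^2/A .$$

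Take $A=1/(3r)$ and sum over $k<D$. Outside an event of probability $CD^3r$ we have $|\nabla^kF|\le A^k|F|$ for all $k$. Taylor's formula then gives
$$|F(W^v)-F(W)|\le(e^{1/3}-1)|F(W)|$$
for all $\|v\|_2\le r$. ∎

**Proof of Theorem 7.** *All brackets.* Divide $I$ into $R$ intervals of length $R^{-2}$, and rescale each to $[0,1]$. This gives $R$ independent Brownian motions. Outside an event of probability $C\rho^n2^{-R}$, every admissible $w$ with $|w|\le n$ satisfies the conclusion of Lemma 6 on at least one of these intervals. We assume this and (3.1).

Fix $\|v\|_2\le r_n$, and write $S=S(W^v)$ and $\mathcal D=\mathcal D_I(W^v)$. If $u$ is supported in the subinterval starting at $s$, then
$$\mathcal Du=S_s\big(\delta_{1/R}\tilde{\mathcal D}\tilde u\big)S_s^{-1},$$
where tildes denote the rescaled objects. Multiply the control of Lemma 6 by $R^{|w|}$ and use (2.2). We obtain a control $u_w$ and a time $\tau_w\in I$ with
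$$\|u_w\|_2\le\Lambda_1:=R^n\Lambda,\qquad \|P_L(\mathcal Du_w-[S_{\tau_w}e_w])\|\le CR^n\rho^{L-n^{9/5}/5}\le\tfrac14 .$$

*A right inverse.* On the span of the admissible words of weight at most $n$, define $\Theta e_w=S_{\tau_w}e_w$. By (3.1), $P_n\Theta$ differs from the identity by at most $1/4$ in norm.

Given $z\in\mathfrak h_n$, write $z=[a]$ with $\|a\|\le\|z\|$, as in Section 2.1. Put $\hat a=(P_n\Theta)^{-1}a$ and $u=\sum_w\hat a^wu_w$. Then $\|\hat a\|\le2\|z\|$ and $P_n[\Theta\hat a]=z$. Therefore
$$\|u\|_2\le2\Lambda_1\|z\|,\qquad \|P_n\mathcal Du-z\|\le\tfrac12\|z\|,\qquad \|P_L\mathcal Du\|\le C2^L\|z\|.$$
The residual again lies in $\mathfrak h_n$. Iterating gives a control with $P_n\mathcal Du=z$, for which the other two bounds are at most doubled.

Let $\mathcal R(v)z$ minimize $\Lambda_1^{-2}\|u\|_2^2+|P_L\mathcal Du|^2$ subject to $P_n\mathcal Du=z$. Comparison with the control just found gives
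$$\|\mathcal R(v)z\|_2\le\rho^{n^2/4+n^{19/10}}\|z\|,\qquad \|P_L\mathcal D\,\mathcal R(v)z\|\le\rho^{CL}\|z\|.\tag{A.2}$$

*Regularity.* Put $T=P_L\mathcal D$ and $B=\Lambda_1^{-2}I+T^*T$, and regard $A=P_n\mathcal D$ as a map onto $\mathfrak h_n$. Then
$$\mathcal R=B^{-1}A^*(AB^{-1}A^*)^{-1}.$$
The operators $A$ and $B$ are polynomials in $v$, and both inverses are uniformly bounded for $\|v\|_2\le r_n$. Thus $\mathcal R$ is Lipschitz in $v$.

The Lagrange condition shows that $\mathcal R(v)z=T^*\zeta$, with $\zeta$ bounded uniformly in $v$ and in $\|z\|\le2\varepsilon_n$. The components of this control are the functions $t\mapsto\langle\zeta,P_L[S_t(W^v)e_i]\rangle$. By (2.3) they are uniformly bounded and equicontinuous. These controls therefore form a relatively compact set.

*The nonlinear correction.* For $\|v\|_2\le r_n/2$ and $\|z\|\le2\varepsilon_n$, solve
$$\frac{du}{d\sigma}=\mathcal R(v+u(\sigma))\,z,\qquad u(0)=0 .$$
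By (A.2) the speed is at most $r_n^2$, so the solution exists for $0\le\sigma\le1$. Put $\Gamma(v,z)=u(1)$. This map is continuous, and its range lies in the closed convex hull of a relatively compact set.

Finally, $G(\sigma)=S_I(W^{v+u(\sigma)})S_I(W^v)^{-1}$ satisfies $G'=Z(\sigma)G$ and $G(0)=1$. Here $P_nZ(\sigma)=z$ and $\|P_LZ(\sigma)\|\le\rho^{CL}\|z\|$. Integrating gives (3.5). ∎

**Proof of Theorem 10.** In this proof constants may depend on the path and on the equation. Let $\Phi_{s,t}$ denote the flow, and for $w=i_1\dots i_k$ let $V_w=V_{i_1}\cdots V_{i_k}$ as a differential operator.

Almost surely $(t,W_t)$ lifts to a geometric $2/5$-Hölder rough path. Standard rough path estimates [8, Chapters 9 and 10] then give a finite $K$ such that every $\Phi_{s,t}$ is $K$-Lipschitz and, for smooth $\psi$,
$$|S^w_{s,t}|\le(K|t-s|^{2/5})^{\#w},\qquad \Big\|\psi\circ\Phi_{s,t}-\sum_{\#w\le2}S^w_{s,t}V_w\psi\Big\|_\infty\le K\|\nabla\psi\|_{C^2}|t-s|^{6/5}.\tag{A.3}$$
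By (4.5), the two bounds in (A.3) also hold for $\omega_m$, with $K=Cm^3$.

Put $\psi_w=V_w\mathrm{id}$. For $k\ge3$ let $B_k$ bound $\|\nabla\psi_w\|_{C^2}$ for $\#w\le k$, and also $\|\psi_w\|_\infty$ for $1\le\#w\le k$.

Take $m$ so large that $\Omega_m$ occurs. Fix a $j$-cell $I=[a,b]$, put $H=Rh_j$, and let $Y_t=\Phi_{a,t}(y)$ be driven by either $W$ or $\omega_m$. In both cases (3.1) or (4.5) gives
$$\sum_{\#w\ge l}|S^w_{t,b}|\le2mH^{l/2}.$$

Define $f(t)=\sum_{\#w\le k}S^w_{t,b}\,\psi_w(Y_t)$. For $t'=t+\tau$,
$$f(t')-f(t)=\sum_{\#w\le k}S^w_{t',b}\Big(\psi_w(Y_{t'})-\sum_{\#w'\le k-\#w}S^{w'}_{t,t'}\,\psi_{w'w}(Y_t)\Big).$$
Suppose that $\tau\le m^{-10}$. If $\#w\le k-2$, then (A.3) bounds the bracket by $Cm^9B_k\tau^{6/5}$. Otherwise the bracket is at most $CB_k$. Summing over steps of length $\tau$ gives
$$|f(b)-f(a)|\le Cm^{10}B_k\big(\tau^{1/5}+H^{(k-1)/2}/\tau\big).$$

Assume that $H^{k/4}\le m^{-10}$, and take for $\tau$ the largest power of two below $H^{k/4}$. Here $f(b)$ is the value of the flow and $f(a)$ is its Taylor polynomial. Comparing the two drivers gives
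$$\|\Phi^W_I-\Phi^{\omega_m}_I\|_\infty\le CB_k\big(m^{10}H^{k/20}+\|S_I(W)-S_I(\omega_m)\|\big).$$
The Brownian flow is $K$-Lipschitz. By telescoping, the error at time 1 is at most $Km$ times the largest of these local errors.

For smooth vector fields, take the last $j$ with $h_j\le m^{-1/2}$. Then $H\le m^{-1/3}$ and $n_j\sim N/2$. By (4.5), the signature term decays faster than every power of $m$. Taking $k$ fixed but arbitrarily large proves the first claim.

For holomorphic vector fields, Cauchy's estimates give $B_k\le(Ck)^{k+3}$. Take $j=J$ and $k=\lceil N^{3/2}\rceil$. Then
$$B_k\le\rho^{O(N^{3/2}\log N)},\qquad H^{k/20}\le\rho^{-N^{9/4}/40}.$$
The second claim now follows from (4.5) and (4.1). ∎
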